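# The Hardness of Properly Learning Lossy BosonSampling States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Send single photons through an unknown $n$-mode interferometer and discard $k$ outputs. For $k=0$, Iosue et al. showed that four moments determine the state and that it can be learned in polynomial time. We show how far these results extend. Exactly $2k+4$ moments are needed to tell such states apart, and exactly $2\lfloor 2/\lambda\rfloor$ if instead every photon survives with probability at least $\lambda$. For fixed $k$ or $\lambda$ we give a polynomial-time learner. For every fixed $\delta>0$, allowing $n^\delta$ discarded modes rules out polynomial-time learners that output a Fock state and a Gaussian channel, even at inverse polynomial fidelity, unless $\mathsf{NP}\subseteq\mathsf{BQP}$. Polynomially many copies still suffice.

---

A quantum state can be easy to learn even when it is hard to simulate. Iosue, Wang, Datta, Ghosh, Oh, Fefferman and Gorshkov [1] established this for Fock states acted on by a Gaussian unitary, answering a question of Aaronson and Grewal [2]. They proposed extending their algorithm to Gaussian *channels*. The basic case is photon loss, which any experiment has and which can make classical simulation efficient [3].

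Apply a linear optical unitary $U\in \mathrm U(n)$ to $|\boldsymbol f\rangle$ with $\boldsymbol f\in\{0,1\}^n$. Keep $m$ modes and discard the other $k=n-m$. We call the result a *lossy BosonSampling state*. This covers arbitrary path-dependent loss, since the environment can be counted among the modes. For an occupied input $j$, let $v_j\in\mathbb C^m$ be the retained part of column $j$ of $U$. Photon $j$ *survives* with probability $|v_j|^2$. Our question is:

*How much loss can the moment characterization and the efficient learnability of BosonSampling states withstand?*

For moments we find the exact answer.

**Theorem 1 (Exact moment order).** *Let $k\ge0$ and $0<\lambda\le1$.*

1. *Two lossy BosonSampling states, each with at most $k$ discarded modes, are equal if their moments agree up to order $2k+4$.*
2. *Two lossy BosonSampling states, each with all survival probabilities at least $\lambda$, are equal if their moments agree up to order $2\lfloor2/\lambda\rfloor$.*

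*Neither order can be lowered, for any $k$ or $\lambda$.*

Four moments therefore suffice precisely when $\lambda>2/3$.

Needing many moments does not mean needing many copies. Lossy BosonSampling states lie in dimension at most $(n+1)^n$ and have an $\varepsilon$-net of size $(n/\varepsilon)^{O(n^2)}$. Quantum hypothesis selection [4] thus learns them from $\mathrm{poly}(n,1/\varepsilon)$ copies. Our main result is a computational obstruction. Write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.

**Theorem 2 (Computational hardness).** *There is a constant $c_0>0$ such that the following holds for every fixed $\delta\in(0,1)$. Consider lossy BosonSampling states $\rho$ with input $|1,\dots,1\rangle$, real $U$, at most $n^\delta$ discarded modes, and all survival probabilities at least $n^{-\delta}$. Suppose a polynomial-time quantum algorithm, given $n$ and copies of any such $\rho$, outputs with probability at least $2/3$ a Fock state $|\boldsymbol g\rangle$ on any number of modes and a Gaussian channel $\Phi$ such that*

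$$F\big(\rho,\Phi(|\boldsymbol g\rangle\langle \boldsymbol g|)\big)\ge n^{-c_0\delta}.$$

*Then $\mathsf{NP}\subseteq\mathsf{BQP}$. If the algorithm heterodynes each copy and is otherwise classical, then $\mathsf{NP}=\mathsf{RP}$.*

Here a quantum algorithm receives its copies encoded in the Fock basis, and specifies $\Phi$ by its matrices and displacement. The output format is the analogue for channels of the one in [1]. We call such learners *proper*, although they may use squeezing, noise and photon numbers that the true device lacks. Theorem 2 makes no claim about other output formats.

Neither $n^\delta$ nor $n^{-\delta}$ can be replaced by a constant.

**Theorem 3 (Efficiency at bounded loss).** *Fix $\lambda\in(0,1]$. Suppose that all but at most $1/\lambda$ of the photons survive with probability at least $\lambda$. Given $n$ and $\varepsilon$, an algorithm using heterodyne measurements outputs, with probability at least $2/3$, a lossy interferometer and input whose state is within trace distance $\varepsilon$ of $\rho$. Its sample and time complexity is $(n/\varepsilon)^{O_\lambda(1)}$.*

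This includes every fixed $k$. Indeed $\sum_j(1-|v_j|^2)\le k$, so $\lambda=1/(2k+2)$ works.

| Loss | Moment order needed | Copies | Time for proper learning |
|---|---|---|---|
| None [1] | $4$ | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ |
| Fixed $k$ (this work) | $2k+4$ | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ |
| Fixed $\lambda$ (this work) | $2\lfloor2/\lambda\rfloor$ | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ |
| $k\le n^\delta$, $\lambda= n^{-\delta}$ (this work) | $\Theta(n^\delta)$ | $\mathrm{poly}(n)$ | superpolynomial unless $\mathsf{NP}\subseteq\mathsf{BQP}$ |

Table 1: Worst-case cost of learning single photons after an unknown interferometer.

**Technical obstacles and comparison to related work.** Lossy *Gaussian* BosonSampling states remain Gaussian and are efficiently learnable [5]. The closest lower bounds we know concern other tasks. Arulandu et al. [6] prove NP-hardness of finding the best pure Gaussian approximation to an arbitrary state at inverse polynomial accuracy, and Bakshi et al. [7] prove a similar result for product states. Gheorghiu et al. [8] show that linear optical equivalence of classically described states is as hard as graph isomorphism. They ask whether such bounds yield no-go theorems for learning states that need more than four moments. Theorem 2 gives a no-go theorem of this kind by another route. The state lies exactly in the model class, and even a very poor approximation is hard to find.

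The main obstacle is that a reduction must supply copies of a state whose interferometer encodes an NP witness, without knowing the witness. Hardness of decomposing the fourth moment tensor is not enough, because the learner may use higher moments or collective measurements. We make any prescribed constant number of moments independent of the witness. We then prepare the state from those moments alone, more accurately than the learner can detect.

Theorems 1 and 3 are related to overcomplete tensor decomposition. The algorithm of [9] assumes that tensor powers of the components are well conditioned, and that of [10] uses tensors whose order grows with the accuracy. Theorem 3 allows coincident or nearly coincident components and uses a fixed order.

## Techniques and proofs

Real numbers are handled to polynomially many bits, and we suppress the negligible rounding errors.

**Moments of lossy states.** For an operator $X$ and $x,y\in\mathbb C^m$, put $G_X(x,y)=\mathrm{Tr}[Xe^{x\cdot a^\dagger}e^{y\cdot a}]$, where the dot product is bilinear. Since $\langle1|e^{xa^\dagger}e^{ya}|1\rangle=1+xy$ on one mode, the state $\rho_V$ with columns $V=(v_j)$ satisfies

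$$G_{\rho_V}=\prod_j(1+q_j),\qquad q_j=(x\cdot\bar v_j)(y\cdot v_j).\tag{1}$$

Taking logarithms shows that the moments up to order $2s$, and also those up to order $2s+1$, carry the same information as

$$T_t=\sum_j(v_jv_j^\dagger)^{\otimes t},\qquad 1\le t\le s.$$

We always have $T_1\preceq I$. Conversely, any such $V$ is the top block of an isometry with bottom block $(I-V^\dagger V)^{1/2}$, so it defines a lossy BosonSampling state. If $T_1=I$, then $V$ consists of rows of a unitary, which is real if $V$ is, and no vacuum inputs are needed.

**The exact moment order.** We prove Theorem 1, with $s=k+2$ in case 1 and $s=\lfloor2/\lambda\rfloor$ in case 2.

*Lower bound.* Take $v_j=s^{-1/2}(1,e^{i(\theta+2\pi j/s)})$ for $1\le j\le s$. The entries of $T_t$ are $s^{-t}\sum_je^{il(\theta+2\pi j/s)}$ with $|l|\le t$. Hence $T_1=I$, there are $s-2$ discarded modes, and each photon survives with probability $2/s$. The choices $\theta=0$ and $\theta=\pi/s$ have equal $T_t$ for $t<s$ and different $T_s$. They give distinct states with equal moments up to order $2s-1$.

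*Upper bound.* Drop zero vectors. Let $N(r)$ be the largest number of the $v_j$ in a subspace of dimension $r$.

In case 1, $N(r)\le r+k$, because the full columns of $U$ are independent. Set $h=2$. In case 2, $T_1\preceq I$ gives $N(r)\le r/\lambda<r(s+1)/2$. Set $h=\lceil s/2\rceil+1$. In both cases $h\le s$ and

$$N(1)\le s+1-h,\qquad N(r+1)\le s+(r-1)h\quad(r\ge1).\tag{2}$$

We interpolate by matroid partition, as Nagel and Trok do in [11]. The Rado–Horn theorem [12] states that a finite family of nonzero vectors splits into $t$ independent subfamilies if every subfamily of rank $r$ has at most $tr$ members.

Let $u$ be a unit vector parallel to exactly $\mu\ge0$ of the $v_j$, and set $t=\min(s,s+1-\mu)$. Consider the other vectors modulo $u$. By (2), a subfamily of rank $r$ has at most $N(r+1)-\mu\le tr$ members. These vectors therefore split into $t$ classes, none of whose spans contains $u$. For each class choose a linear form that vanishes on it and equals $1$ at $u$. Multiply these forms together, along with powers of $\langle u,\cdot\rangle$. For each degree $t'\in[t,s]$ this gives a homogeneous polynomial $p$ with $p(u)=1$ that vanishes on all $v_j$ not parallel to $u$. For a given $p$, the sum $\sum_j|p(v_j)|^2$ is determined by $T_{t'}$.

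Now let $V$ and $V'$ have the same $T_1,\dots,T_s$. The case $\mu=0$ shows that they use the same directions. Fix one direction, and let $\mu$ be the larger of its two multiplicities. List the squared lengths along it as $w_1\ge\dots\ge w_\mu$ and $w'_1\ge\dots\ge w'_\mu$, padding with zeros. The polynomials above show that the two lists have equal power sums for the $\mu$ exponents $t,\dots,s$. Equivalently, $D(z)=\#\{i:w_i>z\}-\#\{i:w'_i>z\}$ satisfies

$$\int_0^\infty z^{t-1}P(z)D(z)\,dz=0\qquad\text{whenever }\deg P<\mu.$$

The set where $D\ne0$ is the union of the $\mu$ intervals between $w_i$ and $w_i'$, and $D$ has constant sign on each. So $D$ changes sign at most $\mu-1$ times. Choosing $P$ with the same sign changes forces $D=0$. The multisets $\{v_jv_j^\dagger\}$ thus agree, and so do the states by (1). ∎

**Encoding a coloring in fourth moments.** We turn to Theorem 2. Let $\Gamma$ be a graph on $\nu\ge2$ vertices and put $d=4\nu+2$. Index the coordinates of $z\in\mathbb R^d$ by "on", "off", and pairs $(u,c)$, where $u$ is a vertex and $c\in\{0,1,2,3\}$. Label $0$ means uncolored. With $p_i=z_i^2$, define the quartic form

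$$W(z)=64\Big[\sum_u\Big(\sum_cp_{u,c}-p_{\rm on}-p_{\rm off}\Big)^2+\sum_up_{\rm on}p_{u,0}+\sum_{uu'\in E(\Gamma)}\sum_{c\ge1}p_{u,c}p_{u',c}\Big]-p_{\rm on}^2 .$$

The next construction is in the spirit of Pitowsky's reduction for correlation polytopes [13]. It also uses the random color permutation of zero-knowledge proofs [14].

**Lemma 1.** *If $\Gamma$ is not 3-colorable, then $W\ge0$. For every $\Gamma$, one can compute in polynomial time rationals $M_\alpha$ for $|\alpha|\in\{2,4\}$, whose second-order part is a matrix $\succeq I$, with the following property. If $\Gamma$ is 3-colorable, then $M_\alpha=\int z^\alpha d\pi$ for a positive measure $\pi$ on $\{0,\pm1\}^d\setminus\{0\}$ with mass $15\nu^2$ and $\int Wd\pi=-1$.*

*Proof.* Suppose $W(z)<0$, and rescale so that $p_{\rm on}=1$. The bracket is less than $1/64$. Each vertex then has $\sum_cp_{u,c}>7/8$, and hence a label $c(u)$ with $p_{u,c(u)}>1/8$. The second sum forces $c(u)\neq0$, and the third forces the coloring to be proper.

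Now suppose a proper coloring exists. A *configuration* consists of a flag, on or off, and a label for each vertex. Encode it by its indicator vector with independent uniform signs. Assign weights in four steps.

1. Give weight $1/6$ to each of the six color permutations of the coloring, with the flag on.
2. Consider each pair $(u,c),(u',c')$ with $u\ne u'$ and $c,c'\ge1$ that is not a monochromatic edge. Add the off configuration that colors only this pair, with the weight that brings $\int p_{u,c}p_{u',c'}$ to $1$.
3. At this point $\int p_{u,c}\le 1/3+3(\nu-1)$ for $c\ge1$. Add off configurations that color one vertex, to bring each of these integrals to $3\nu$.
4. The mass so far is at most $1+9\nu^2/2+9\nu^2$. Add the uncolored off configuration to bring it to $15\nu^2$.

We also have $\int p_{\rm on}=1$ and $\int p_{\rm on}p_{u,c}=1/3$ for $c\ge1$. Thus the integral of any product of two of $1$, $p_{\rm on}$ and $p_{u,c}$ with $c\geq1$ depends only on $\Gamma$. The identities $p_{\rm off}=1-p_{\rm on}$ and $p_{u,0}=1-\sum_{c\ge1}p_{u,c}$ give the remaining products. Monomials with an odd exponent integrate to zero.

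These formulas define $M_\alpha$ for every graph. The second-order part is diagonal with entries at least $1$. Finally, $W=-p_{\rm on}$ on the support of $\pi$. ∎

**Hiding the higher moments.** Fix an integer $K\ge3$. From now on the degree of $\mathrm{poly}(\nu)$ may depend on $K$. We add a few long vectors. They contribute relatively little at order four, but small changes to them cancel everything the coloring contributes at orders $6,\dots,2K$. Correcting equal-weight sums by perturbing their points goes back to work on averaging sets [15].

**Lemma 2.** *In time $\mathrm{poly}(\nu)$ one can compute an integer $N_0$ and rationals $Z_\alpha$ for $|\alpha|\in\{2,4,\dots,2K\}$, all of size at most $\mathrm{poly}(\nu)$. Their second-order part $\Sigma$ satisfies $\Sigma\succeq I$. If $\Gamma$ is 3-colorable, there exist $z_1,\dots,z_{N_0}\in\mathbb R^d$ with*

$$|z_j|\ge1,\qquad\sum_jz_j^\alpha=Z_\alpha,\qquad\sum_jW(z_j)\le-1.$$

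*Proof.* Let $y_1,\dots,y_D$ be the points $(2,\dots,2)+\alpha$ with $\alpha\in\mathbb N^d$ and $|\alpha|\le2K$. Let $J$ be the Jacobian, at these points, of

$$\Psi(y)=\Big(\sum_iy_i^\alpha\Big)_{1\le|\alpha|\le2K}.$$

Its transpose sends a polynomial $P$ without constant term to $(\nabla P(y_i))_i$. Newton's forward difference formula bounds the coefficients of any polynomial of degree at most $2K$ by $\mathrm{poly}(\nu)$ times its largest absolute value on the $y_i$. Applying this to the partial derivatives of $P$ shows that $J$ has a right inverse $J^+$ of norm at most some $A=\mathrm{poly}(\nu)\ge1$.

Enlarge $A$ so that $\mathcal R(h)=\Psi(y+h)-\Psi(y)-Jh$ satisfies $|\mathcal R(h)|\le A|h|^2$ for $|h|\le1$. If $|e|\le1/(4A^3)$, the map $h\mapsto J^+(e-\mathcal R(h))$ sends the ball of radius $1/(2A^2)$ into itself. Brouwer's theorem then gives

$$\Psi(y+h)=\Psi(y)+e\quad\text{for some }|h|\le1.\tag{3}$$

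Let $L$ be a sufficiently large fixed power of $\nu$. Set $M_\alpha=0$ for $|\alpha|\ge6$, and define

$$N_0=15\nu^2L^5+D,\qquad Z_\alpha=L^5M_\alpha+L^{|\alpha|}\sum_iy_i^\alpha .$$

Then $\Sigma\succeq I$.

Suppose $\Gamma$ is colorable. By Carathéodory's theorem we can reduce $\pi$ to $\mathrm{poly}(\nu)$ atoms while preserving its moments up to order four. Multiply the weights by $L^5$ and round them to integers with the same total. This gives a list $\mathcal Z$ of $15\nu^2L^5$ vectors. Put $e_\alpha=0$ for odd $|\alpha|$, and otherwise

$$e_\alpha=L^{-|\alpha|}\Big(L^5M_\alpha-\sum_{z\in\mathcal Z}z^\alpha\Big).$$

For $|\alpha|\le4$, the expression in parentheses is bounded by the number of atoms. For $|\alpha|\ge6$, it is bounded by $15\nu^2L^5$. Hence $|e|\le\mathrm{poly}(\nu)/L$ with a polynomial independent of $L$, and (3) applies.

Append the vectors $L(y_i+h_i)$ to $\mathcal Z$. The moments become exactly $Z_\alpha$. It follows that $\sum_jW(z_j)=-L^5+L^4\sum_iW(y_i)\le-1$. ∎

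For an integer $b$, let $V$ consist of $b$ copies of each vector $(b\Sigma)^{-1/2}z_j$. Put $\widetilde W(v)=W(\Sigma^{1/2}v)$. In the colorable case,

$$T_1=I,\qquad\frac1{b\,\mathrm{poly}(\nu)}\le|v|^2\le\frac1b\ \ (v\in V),\qquad\sum_{v\in V}\widetilde W(v)\le-\frac1b.\tag{4}$$

The tensors $T_1,\dots,T_K$ can be computed from $\Gamma$ and $b$ without a coloring.

**Preparing copies without the witness.** The next lemma is a quantum Edgeworth expansion. Such expansions appear in work on the quantum central limit theorem [16]. We need one that applies when $b$ is only polynomial in the number of modes, and we obtain it in a weighted norm of the type studied in [17].

**Lemma 3.** *Fix $K$, and let $b$ exceed a suitable polynomial in $d$. Suppose $T_1=I_d$ and $|v_j|^2\le1/b$ for all $j$. Given only $T_2,\dots,T_K$, a classical algorithm can sample in time $\mathrm{poly}(b)$ an amplitude $\beta\in\mathbb C^d$, with $|\beta|^2\le b^{1/(2K)}$, whose coherent state satisfies*

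$$\big\|\rho_V-\mathbb E|\beta\rangle\langle\beta|\big\|_1\le b^{-K/4}.$$

*Proof.* Let $\tau=\int|\beta\rangle\langle\beta|\,d\gamma$, where $\gamma$ is the standard complex Gaussian. This is the thermal state with mean photon number one per mode, and $G_\tau=e^{x\cdot y}$. Write $H_X=e^{-x\cdot y}G_X$.

*Step 1: a norm bound.* Suppose $Y=\tau^{-1/4}X\tau^{-1/4}$ is Hilbert–Schmidt. We claim that

$$\|X\|_1^2\le\|Y\|_2^2=\mathbb E_{x,y}|H_X(x,y)|^2,\tag{5}$$

where $(x,y)$ has density proportional to $e^{-\sqrt2\,r}$, with $r=|x|^2+|y|^2$.

The inequality is Hölder's. For the equality, put $B(x,y)=e^{-x\cdot y}\tau^{1/4}e^{x\cdot a^\dagger}e^{y\cdot a}\tau^{1/4}$, so that $H_X=\mathrm{Tr}[YB]$. Use $\tau^{1/2}a^\dagger=2^{-1/2}a^\dagger\tau^{1/2}$ and $\tau^{1/2}a=2^{1/2}a\tau^{1/2}$. Normal ordering then gives

$$\mathrm{Tr}[B(x',y')^\dagger B(x,y)]=e^{\sqrt2(\bar x'\cdot x+\bar y'\cdot y)}.$$

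The Taylor coefficients $B_{\alpha\alpha'}$ are therefore orthogonal, with squared norms $2^{(|\alpha|+|\alpha'|)/2}/(\alpha!\,\alpha'!)$. They are complete, because a trace-class operator with vanishing characteristic function is zero. Parseval's identity gives (5).

*Step 2: truncation.* Since $\sum_jq_j=x\cdot y$, we have $H:=H_{\rho_V}=\prod_j(1+q_j)e^{-q_j}$. With $u=|1+q|$,

$$\log|(1+q)e^{-q}|=\log u+\tfrac12(1+|q|^2-u^2)\le\min\{|q|^2/2,\ 1.37|q|\}.$$

The first bound comes from maximizing at $u=1$, and it implies the second when $|q|\le2$. For $|q|>2$, the constraint $u\ge|q|-1$ gives the bound $|q|+\log(|q|-1)\le(1+1/e)|q|$.

Cauchy–Schwarz gives $\sum_j|q_j|\le r/2$ and $|q_j|\le r/(2b)$. Thus, for $\zeta\in\mathbb C$,

$$|H(\zeta x,y)|\le\min\big\{e^{|\zeta|^2r^2/(8b)},\ e^{1.37|\zeta|r/2}\big\}.$$

Let $H^{\le K}$ be the sum of the terms of $H$ of bidegree $(t,t)$ with $t\le K$. It is computable from $T_2,\dots,T_K$. If $r\le b^{1/4}$, Cauchy's estimate on $|\zeta|=b^{1/4}$ gives $|H-H^{\le K}|\le3b^{-(K+1)/4}$. For every $r$, the estimate on $|\zeta|=1$ gives $|H-H^{\le K}|\le(K+2)e^{1.37r/2}$. Also,

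$$\mathbb Ee^{1.4r}=\big(\sqrt2/(\sqrt2-1.4)\big)^{2d}\le10^{4d}.$$

Combining these bounds,

$$\mathbb E|H-H^{\le K}|^2\le9b^{-(K+1)/2}+(K+2)^210^{4d}e^{-0.03b^{1/4}}\le16b^{-(K+1)/2}.\tag{6}$$

*Step 3: sampling.* For a polynomial $P$, set $X_P=\int P(\beta,\bar\beta)|\beta\rangle\langle\beta|\,d\gamma$. This is a finite combination of operators $a^\alpha\tau a^{\dagger\alpha'}$, and $\rho_V$ has bounded photon number. So (5) applies to $\rho_V-X_P$.

Gaussian integration gives $H_{X_P}=e^{\partial_x\cdot\partial_y}P$. Choose $P=e^{-\partial_x\cdot\partial_y}H^{\le K}$. Then $P(\beta,\bar\beta)$ is real and $\int P\,d\gamma=1$. By (5) and (6), $\|\rho_V-X_P\|_1\le4b^{-(K+1)/4}$.

For $t\ge2$, the entries of $T_t$ are at most $d/b$ in absolute value. Hence $P-1$ has degree at most $2K$ and coefficients bounded by $\mathrm{poly}(d)/b$. On the ball $|\beta|^2\le b^{1/(2K)}$ we therefore have $1/2\le P\le3/2$. The integral of $|P|\,d\gamma$ outside this ball is at most $e^{O_K(d)-b^{1/(2K)}/2}$. Rejection sampling from $P\,d\gamma$ restricted to the ball proves the lemma. ∎

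**From low fidelity to accurate cumulants.** Let $\mathcal H$ be the set of all states $\Phi(|\boldsymbol g\rangle\langle\boldsymbol g|)$. For real $\xi$, let $Y_\xi$ be the outcome of measuring $\xi\cdot(a+a^\dagger)/\sqrt2$. These observables commute. Write $\kappa_\sigma(\xi)$ for the fourth cumulant of $Y_\xi$ in the state $\sigma$.

A Gaussian channel acts on characteristic functions by a linear substitution and a Gaussian factor, and Fock states are phase invariant. Thus, for $\sigma\in\mathcal H$,

$$\mathbb E_\sigma e^{iY_\xi}=e^{i\mu\cdot\xi-Q_0(\xi)/2}\prod_{j\ge1}\chi_{g_j}\Big(\sqrt{Q_j(\xi)}\Big).\tag{7}$$

The $Q_j$ are positive semidefinite quadratic forms, of rank at most two for $j\ge1$. The function $\chi_f$ is the characteristic function of the position in $|f\rangle$, scaled to variance one.

This scaled variable is symmetric, and its moments of each order are bounded uniformly in $f$. Its fourth cumulant is $-\tfrac32f(f+1)/(f+\tfrac12)^2\le0$. It lies in any interval of length $t$ with probability $O(t^{1/3})$. The last fact follows from Hölder's inequality and the Hermite function bound $\|\psi_f\|_3=O((f+1)^{-1/12})$ [18, Lemma 1.5.2].

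**Lemma 4.** *There is a universal constant $C_0$ with the following property. Let $\rho,\sigma\in\mathcal H$ satisfy $F(\rho,\sigma)\ge\varphi>0$, and suppose $\mathbb E_\rho Y_\xi^2\le2$ for all unit $\xi$. Then, for any orthonormal $\xi_1,\dots,\xi_R$,*

$$\frac1R\sum_i|\kappa_\rho(\xi_i)-\kappa_\sigma(\xi_i)|\le C_0\varphi^{-C_0}R^{-1/4}.$$

*Proof.* Measurement cannot decrease fidelity. For every event $E$, it follows that

$$\Pr\nolimits_\rho[E]\ge1-\varphi^2/4\quad\Longrightarrow\quad\Pr\nolimits_\sigma[E]\ge\varphi^2/4.\tag{8}$$

We first bound the second moments of $\sigma$. By (7), $Y_\xi$ is distributed as a sum of independent terms. Let $\varsigma$ be its standard deviation. Any interval of length $t\varsigma$ has probability $O(t^{1/4})$. Indeed, if some Fock term has standard deviation at least $t^{1/4}\varsigma$, this follows from the interval bound for that term. Otherwise it follows from the Berry–Esseen theorem.

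For unit $\xi$, apply (8) to the event $|Y_\xi|\le3/\varphi$. This yields $\varsigma=O(\varphi^{-9})$, and Chebyshev's inequality then gives $|\mathbb E_\sigma Y_\xi|=O(\varphi^{-10})$. So in both states $\mathbb EY_\xi^2\le\Lambda$ for all unit $\xi$, where $2\le\Lambda=O(\varphi^{-20})$.

Next we bound correlations, in either state. Write $Y_i=Y_{\xi_i}$. All joint cumulants of order at most eight are $O(\Lambda^4)$. Let $c_{il}$ be one with $h\ge1$ arguments $Y_i$ and $h'\ge1$ arguments $Y_l$. We claim that

$$\sum_{i,l}|c_{il}|=O(\Lambda^4R^{3/2}).\tag{9}$$

At order two, this holds because the covariance matrix has operator norm at most $\Lambda$. Odd orders vanish. In the remaining cases we may assume $h'\ge2$. Then (7) and Cauchy–Schwarz give

$$|c_{il}|\le O(1)\sum_{j\ge1}Q_j(\xi_i)^{h/2}Q_j(\xi_l)^{h'/2}\le O(\Lambda^{5/2})\sum_{j\ge1}Q_j(\xi_i)^{1/2}Q_j(\xi_l).$$

The rank bound gives $\sum_iQ_j(\xi_i)^{1/2}\le\sqrt{2\Lambda R}$, and we have $\sum_{j,l}Q_j(\xi_l)\le\Lambda R$. This proves (9).

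For $t\le4$, every term in the cumulant expansion of $\mathrm{Cov}(Y_i^t,Y_l^t)$ contains such a mixed cumulant. So for any choice of signs, $S=R^{-1}\sum_i\pm Y_i^t$ has variance at most $w=\Lambda^{O(1)}R^{-1/2}$ in both states. By (8) and Chebyshev's inequality, $|\mathbb E_\rho S-\mathbb E_\sigma S|\le5\sqrt w/\varphi$. A suitable choice of signs bounds $R^{-1}\sum_i|\mathbb E_\rho Y_i^t-\mathbb E_\sigma Y_i^t|$ by the same quantity. The fourth cumulant is a fixed polynomial in the first four moments, which are $O(\Lambda^2)$. The lemma follows. ∎

**The reduction.** We now prove Theorem 2. Suppose the learner uses at most $n^C$ time and copies, with $C$ an integer. Set

$$w=\lceil10/\delta\rceil,\qquad K=4(wC+9),\qquad c_0=1/(22C_0).$$

Given $\Gamma$, apply Lemma 2. Let $b$ be a sufficiently large fixed power of $\nu$, and put $R=b^8$ and $n=b^w$. If $\Gamma$ is colorable, consider

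$$\rho=\rho_V^{\otimes R}\otimes|1\rangle\langle1|^{\otimes(n-RbN_0)}.$$

By (4), this state comes from $n$ single photons in a real $n$-mode interferometer. At most $RbN_0\le b^{10}\le n^\delta$ modes are discarded, and all survival probabilities are at least $b^{-2}\ge n^{-\delta}$. Moreover $\mathbb E_\rho Y_\xi^2=3/2$ for unit $\xi$.

Run the learner, replacing each copy of $\rho_V$ by a random coherent state from Lemma 3. These states can be prepared efficiently, and truncating them at $n$ photons per mode has negligible effect. In the colorable case, the total replacement error is at most $n^CRb^{-K/4}=1/b$. We reject if any step exceeds its time limit or the output is malformed.

Let $\sigma$ be the learner's output, and let $\kappa_\sigma^{(i)}$ be the restriction of the quartic form $\kappa_\sigma$ to the $i$th block of $d$ modes. The functional $\mathcal L=\widetilde W(\partial_\xi)/24$ satisfies $\mathcal L[(v\cdot\xi)^4]=\widetilde W(v)$. Use (7) to compute

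$$\mathrm{score}(\sigma)=-\frac1R\sum_{i=1}^R\mathcal L[\kappa_\sigma^{(i)}]$$

to within $1/(2b)$. Accept if the result is less than $-1/b$.

*Soundness.* If $\Gamma$ is not colorable, then $\widetilde W\ge0$. By (7), $-\kappa_\sigma$ is a nonnegative combination of the $Q_j^2$ with $j\ge1$. Each of these is a nonnegative combination of fourth powers, since

$$\big((u\cdot\xi)^2+(u'\cdot\xi)^2\big)^2=\tfrac83\,\mathbb E_\theta\big((u\cos\theta+u'\sin\theta)\cdot\xi\big)^4$$

for uniform $\theta$. The score is therefore nonnegative, whatever the learner was given. We never accept.

*Completeness.* If $\Gamma$ is colorable, then $\kappa_\rho^{(i)}=-3\sum_{v\in V}(v\cdot\xi)^4$. So $\mathrm{score}(\rho)\le-3/b$ by (4). With probability at least $2/3-O(1/b)$, the output has fidelity at least $\varphi=n^{-c_0\delta}\ge b^{-1/(2C_0)}$.

Apply Lemma 4 with the same unit vector placed in each block. The quartic form $R^{-1}\sum_i(\kappa_\rho^{(i)}-\kappa_\sigma^{(i)})$ is then $O(b^{-3/2})$ on the unit sphere. By polarization, so are its coefficients. The two scores thus differ by at most $\mathrm{poly}(\nu)b^{-3/2}\le1/b$, and we accept.

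This decides 3-colorability in quantum polynomial time with one-sided error. Heterodyne outcomes of coherent states and of $|1\rangle$ can be sampled classically. For a heterodyne learner the whole reduction is therefore classical, giving $\mathsf{NP}=\mathsf{RP}$. ∎

**Algorithm for bounded loss.** We prove Theorem 3. Implicit constants now depend on $\lambda$.

Regard $X_j=v_jv_j^\dagger$ as a point in the unit ball of the Euclidean space of Hermitian matrices. Set $X_j=0$ for empty inputs, so that there are $n$ points. For a real polynomial $p$ on this space, write $\mathcal E[p]=\sum_jp(X_j)$, and let $\|p\|$ be the Euclidean norm of its coefficients.

By (1), the value of $\mathcal E$ on a monomial of bounded degree is a polynomial in heterodyne moments of bounded order. The corresponding estimators have variance $\mathrm{poly}(n)$. Polynomially many copies therefore give, with probability $0.9$, an estimate $\widehat{\mathcal E}$ of any prescribed inverse polynomial accuracy. We will recover the multiset $\{X_j\}$ from it.

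**Lemma 5.** *For each $j$ and $0<\eta<1$, there is a polynomial $p_{j,\eta}$ of degree $O(1)$ and norm $(n/\eta)^{O(1)}$ that equals $1$ at $X_j$ and vanishes at every $X_l$ with $\|X_l-X_j\|\ge\eta$.*

*Proof.* Call $X_l$ *strong* if $\|X_l\|\ge\lambda$, and put $U_l=X_l/\|X_l\|$. The other points take at most $1+1/\lambda$ distinct values. For each such value at distance at least $\eta$ from $X_j$, include the factor $\|X-X_l\|^2/\|X_j-X_l\|^2$.

For strong points, the weights $\langle U_l,U_{l'}\rangle$ are nonnegative. Since $T_1\preceq I$,

$$\sum_{l'\text{ strong}}\langle U_l,U_{l'}\rangle\le1/\lambda.\tag{10}$$

Partition the strong points at distance at least $\eta$ from $X_j$ into $\lceil2/\lambda\rceil$ classes, minimizing the total weight within classes. No single move improves this partition, so each point has total weight at most $1/2$ to the rest of its class. The Gram matrix of the $U_l$ in each class is thus $\succeq I/2$. Hence there are linear forms $\ell_l$ of norm $O(1)$ with $\ell_l(X_{l'})=\delta_{ll'}$ within the class. The polynomial

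$$\Theta(X)=\Big\|X-\sum_l\ell_l(X)X_l\Big\|^2+\Big(\sum_l\ell_l(X)-1\Big)^2+\sum_l\ell_l(X)^2(\ell_l(X)-1)^2$$

vanishes on the class.

Suppose $\Theta(X_j)=\theta^2$ with $0\le\theta<\eta/(3n)$. Each $\ell_l(X_j)$ is then within $2\theta$ of $0$ or $1$, and exactly one is near $1$. This puts $X_j$ within $(2n+1)\theta<\eta$ of a member of the class, a contradiction. So $\Theta(X_j)\ge(\eta/3n)^2$. Include the factor $\Theta(X)/\Theta(X_j)$ for each nonempty class. ∎

*Locating the points.* Choose a uniformly random unit linear form $\ell$. With probability $0.9$, all pairs satisfy $\|X_j-X_l\|\le A|\ell(X_j-X_l)|$, where $A=O(n^3)$.

Let $\zeta>0$ be small, and let $B=(n/\zeta)^{O(1)}$ bound the norms of the $p_{j,\zeta}$. For each $t$ in a $\zeta$-grid of $[-1,1]$, look for a nonzero $p$, within the degree bound of Lemma 5, such that

$$\widehat{\mathcal E}[p^2(\ell-t)^2]+(\zeta/B)^2\|p\|^2\le6\zeta^2\,\widehat{\mathcal E}[p^2].\tag{11}$$

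This is an eigenvalue computation. If a solution exists, record the *candidate* $\widehat{\mathcal E}[p^2X]/\widehat{\mathcal E}[p^2]$. We take the estimation error to be a sufficiently large power of $\zeta/n$.

Any solution of (11) satisfies the same inequality with $\mathcal E$ in place of $\widehat{\mathcal E}$ and with the penalty term halved. Hence $\|p\|^2\le12B^2\mathcal E[p^2]$, which controls the estimation error in the candidate. Also, under probability weights proportional to $p(X_j)^2$, the mean of $(\ell(X_j)-t)^2$ is at most $6\zeta^2$. Let $j_*$ minimize $|\ell(X_j)-t|$. The weighted mean of $\|X_j-X_{j_*}\|$ is at most $2\sqrt6A\zeta$, so the candidate is within $6A\zeta$ of $X_{j_*}$.

Conversely, if $|t-\ell(X_j)|\le\zeta$, then $p_{j,\zeta}$ solves (11) and $\|X_j-X_{j_*}\|\le2A\zeta$. So every candidate is within $\eta'=8A\zeta$ of a point, and every point is within $\eta'$ of a candidate.

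*Counting the points.* Choose $\eta\le\lambda/(10n)$ and require $\eta'\le\eta$. Join candidates at distance at most $3\eta$. The connected components partition the true points into clusters. Each cluster has diameter at most $5n\eta$, and different clusters are at distance at least $\eta$.

Two strong points in one cluster have $\langle U_l,U_{l'}\rangle\ge1/2$. By (10), a cluster therefore has $O(1)$ distinct points. The polynomial $1-\prod(1-p_{j,\eta})$, with one factor for each of them, equals $1$ on the cluster and $0$ on all other points. It has bounded degree and norm at most $B'=(n/\eta)^{O(1)}$, independently of $\eta'$.

Take $\eta'=(\eta/n)^{O(1)}$ small enough that every polynomial of this degree, with coefficients at most $B'$, varies by at most $1/(10n)$ over distance $\eta'$ in the ball of radius two. A linear program then finds such a polynomial $p$ that is within $1/(10n)$ of the component's indicator on all candidates. For this $p$, the value $\mathcal E[p]$ is within $1/5$ of the size of the cluster. Rounding $\widehat{\mathcal E}[p]$ gives that size. Output that many copies of one candidate from the component. This recovers $\{X_j\}$, up to ordering, with error at most $6n\eta$ per point.

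*Recovering the state.* Replace each estimate by a nearest matrix of the form $v_j'v_j'^\dagger$. This at most doubles its error. For suitable phases, $|v_j-v'_j|^4\le2\|v_jv_j^\dagger-v_j'v_j'^\dagger\|^2$. After dividing $V'$ by $\max(1,\|V'\|_{\rm op})$, we have

$$\Delta:=\|V-V'\|_{\rm op}\le\mathrm{poly}(n)\sqrt\eta.$$

The isometric dilations of $V$ and $V'$ described after (1) differ by at most $\Delta+\sqrt{2\Delta}$, by Hölder continuity of the matrix square root. Their $n$-photon output vectors differ by at most $n$ times this. Taking $\eta=(\varepsilon/n)^{O(1)}$ and tracing out the extra modes proves Theorem 3. ∎

## Broad impact

The lossless results of [1] extend to every constant survival probability, at a moment order that is now known exactly. They do not extend to proper learning of all Gaussian channels, even passive ones with single-photon inputs, unless $\mathsf{NP}\subseteq\mathsf{BQP}$.

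The lower bound concerns worst-case devices, and what it makes hard is finding an optical model of the state. Lemma 3 shows that the hard states have efficient approximate descriptions of another kind. We leave open whether every lossy BosonSampling state can be learned efficiently in some other representation. We also leave open where proper learning becomes hard between constant and polynomially small survival probability.
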